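# Optimal Ranking of Bivariate Isotonic Matrices by Individual Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Examinations and crowd-labeling platforms usually rank people by a score computed from each person's own answers. We ask how accurate such a ranking can be when the matrix of success probabilities is bivariate isotonic up to an unknown permutation of its rows. For an $n\times n$ matrix and $n^2$ observations, we show that no fixed score, however nonlinear, improves on the normalized squared Frobenius error $n^{-1/2}$ of counting correct answers. If the scoring function is instead drawn at random, independently of the data, and applied to every row, the optimal rate becomes $n^{-3/4}$ up to logarithmic factors. For every $\eta>0$, the rate $n^{-3/4+\eta}$ is attained in polynomial time. In the max-row-norm metric the random draw does not help, and the exponent remains $1/2$.

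## 1 Introduction

Permutation-based models describe the answers of workers to questions through monotonicity alone: a better worker is more likely to answer each question correctly, and an easier question is easier for everyone. The simplest ranking method for these models is the Borda count, which sorts workers by their numbers of correct answers. With $n$ workers, $n$ questions and $n^2$ observations, its error is of order $n^{-1/2}$. Mao, Pananjady and Wainwright [MPW20] improved this to $n^{-3/4}$ by comparing workers in pairs, on blocks of questions, and topologically sorting the resulting graph.

This improvement gives up a useful property of the Borda count. A worker no longer receives a grade of her own, and the order of two workers may depend on the answers of a third. It is natural to ask whether this is necessary. *Among all ways of turning one worker's answers into a number, can any rank substantially better than the sum?*

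The answer depends on whether the scoring function is fixed or drawn at random. No fixed function beats the sum by more than a constant factor. A random function, shared by all workers, beats it by a polynomial factor, and we determine the best exponent.

**Related work.** The rate $n^{-1/2}$ for estimators based on the Borda count appears in [SBW19, CM19]. When the order of the questions is known, Liu and Moitra [LM20] reached $n^{-1+o(1)}$. Pilliat, Carpentier and Verzelen [PCV23] then found the minimax rates, up to logarithmic factors, for general dimensions and for both metrics studied here. These methods pool information across rows; see [CV25] for a survey. We know of no individual score that was shown to improve on $n^{-1/2}$.

The closest lower bound is Theorem 3.2(b) of [MPW20]. It shows that estimators built from pairwise row differences, called PDD estimators there, have max-row-norm error at least of order $n^{-3/4}$. That class contains linear scores but not general ones. The proof makes the difference of two rows undetectable, whereas the rows in our Theorem 3.2 are easy to compare with each other.

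In psychometrics, the matrix class corresponds to Mokken's double monotonicity model [Mok71], in which the use of the sum score has long been discussed [ZM16, SEB24]. Those works concern properties such as stochastic ordering and ordinal sufficiency, not minimax rates.

Our algorithm borrows from several sources. Giving more weight to columns on which the rows are poorly localized is an idea from [LM20, PCV23]. Rounding with shared randomness underlies min-wise hashing and consistent weighted sampling [Bro97, Iof10], as well as replicable algorithms [ILPS22, BGH+23]. Rounding that is stable under Euclidean perturbations is due to Kindler et al. [KORW08]. We also use noisy dyadic sums [DNPR10] and stable random weights [Rue87, PY97]. The additional property that we need from a rounding scheme is that it preserve order.

**Contributions.** We characterize the minimax Frobenius error of individual scores for all matrix dimensions and all sample sizes with at least one observation per row on average. The characterization is sharp up to constants for fixed scores, and up to logarithms for random ones. Our lower bounds place no smoothness, monotonicity or computational restriction on the score. We also show that the max-row-norm guarantee of the topological sort in [MPW20] cannot be matched by any score, even a random one.

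**Organization.** Section 2 sets up the problem, Section 3 states the results and the algorithm, and Section 4 discusses what remains open. The proofs are in Appendix A.

**Notation.** We identify a vector in $\mathbb R^{n_2}$ with a step function on $[0,1)$ having $n_2$ equal steps. We write $\langle u,v\rangle=\int_0^1uv$ and $\|u\|^2=\langle u,u\rangle$, and inequalities between functions hold pointwise. Norms with subscripts are the usual unnormalized $\ell_p$ norms. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $\widetilde\Theta$ hides logarithmic factors.

## 2 Background and problem setup

### 2.1 Matrix and observation models

We use the models of [MPW20]. The class $\mathbb C^{\mathsf r}_{\mathsf{Perm}}$ consists of the matrices $M^*\in[0,1]^{n_1\times n_2}$ whose rows are non-decreasing and can be listed as $u_1\le\dots\le u_{n_1}$. We observe $\mathsf{Poi}(N)$ entries, sampled uniformly with replacement. Each is corrupted by independent centered noise $z$ which, given its location, satisfies $\mathbb Ee^{sz}\le e^{\zeta^2s^2}$ for $|s|\le1/\zeta$. The value $\bar\zeta=\zeta\vee1$ is known.

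All lower bounds hold both for standard Gaussian noise and for Bernoulli observations. Throughout, $n_1\ge2$ and
$$m:=N/n_1\ge1$$
is the expected number of observations per row.

The *record* $D_i$ of row $i$ lists the columns and values observed in that row. The records are independent. In the Gaussian and Bernoulli models, $\mathbb P_u$ denotes the law of the record of a row $u$. We let $Y_{i,j}$ be $n_2/m$ times the sum of the observations of entry $(i,j)$, so that $\mathbb EY=M^*$.

### 2.2 Error metrics

Let $\widehat\pi(i)$ be the rank assigned to the row $u_i$. The Frobenius and max-row-norm approximation errors are
$$\mathcal A(M^*,\widehat\pi)=\frac1{n_1}\sum_{i=1}^{n_1}\|u_{\widehat\pi(i)}-u_i\|^2,\qquad \mathcal R(M^*,\widehat\pi)=\max_i\|u_{\widehat\pi(i)}-u_i\|^2 .$$

The first of these governs matrix estimation. Since sorting is a contraction, any estimate $\widehat M$ that is isotonic along $\widehat\pi$ has $\|\widehat M-M^*\|_F^2/(n_1n_2)\ge\mathcal A/4$. Conversely, if $m\le n_2\le n_1$, least squares along $\widehat\pi$ has error $\lesssim\mathcal A+\bar\zeta(\log n_1)^2/m$ with high probability [MPW20, Proposition 3.3].

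### 2.3 Score estimators

**Definition 2.1.** A *score estimator* sorts the rows by real numbers $f_\omega(D_i)$, breaking ties uniformly at random. The *seed* $\omega$ is a random object, common to all rows and independent of the data, whose law does not depend on $M^*$. The measurable map $f$ may depend on $(n_1,n_2,N,\bar\zeta)$, and may use private randomness that is independent across rows. The estimator is *unseeded* if $f_\omega$ does not depend on $\omega$.

The Borda count $\widehat\pi_{\mathsf B}$ is the unseeded estimator with score $\langle1,Y_i\rangle$.

**Remark 2.1.** The definition captures independence of irrelevant alternatives. Suppose that $n_1\ge3$ and that, given the seed, a single measurable relation $\prec$ orders every two rows using only their records (with private randomness included in the record). Because the output is always a permutation, $\prec$ is a total order.

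In the Gaussian and Bernoulli models, every $\mathbb P_u$ is dominated by the law $\mathbb P_{1/2}$ of the constant row, and the score $f(D)=\mathbb P_{1/2}\{D':D'\prec D\}$ reproduces $\prec$ almost surely. Indeed, if a level set of $f$ had positive mass, three independent draws from it would almost surely have no middle element, which is impossible.

## 3 Main results

Our rates take the form
$$\rho_\alpha:=m^{-\alpha}\wedge\frac{n_2}{m},\qquad\alpha\in\{1/2,\,3/4\}.$$
When $N\le n_1n_2$, we simply have $\rho_\alpha=(n_1/N)^\alpha$. Table 1 summarizes the square case.

| Estimators | Frobenius error $\mathbb E\mathcal A$ | Max-row-norm error $\mathbb E\mathcal R$ |
|---|---|---|
| Unseeded scores | $\Theta(n^{-1/2})$, Theorem 3.1 | $\widetilde\Theta(n^{-1/2})$, Theorem 3.1 |
| Seeded scores | $\widetilde\Theta(n^{-3/4})$, Theorems 3.2 and 3.4 | $\widetilde\Theta(n^{-1/2})$, Theorem 3.1 |
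| All estimators [PCV23] | $\widetilde\Theta(n^{-1})$ | $\widetilde\Theta(n^{-5/6})$ |

*Table 1. Minimax rates over $\mathbb C^{\mathsf r}_{\mathsf{Perm}}$ when $n_1=n_2=n$ and $N=n^2$.*

### 3.1 Statistical limits of scoring

Our first theorem gives two senses in which the Borda count cannot be improved. All suprema are over $M^*\in\mathbb C^{\mathsf r}_{\mathsf{Perm}}$.

**Theorem 3.1.** *(a) The Borda count satisfies*
$$\sup\mathbb E\mathcal A(M^*,\widehat\pi_{\mathsf B})\lesssim\bar\zeta^2\rho_{1/2},\qquad\sup\mathbb E\mathcal R(M^*,\widehat\pi_{\mathsf B})\lesssim\bar\zeta^2\rho_{1/2}(\log n_1)^2 .$$

*(b) In the Gaussian or Bernoulli model, every unseeded score estimator satisfies*
$$\sup\mathbb E\mathcal A(M^*,\widehat\pi)\gtrsim\rho_{1/2}.$$

*(c) In the same models, if $n_1\ge n_2\wedge\sqrt m$, then every score estimator, seeded or not, satisfies*
$$\sup\mathbb E\mathcal R(M^*,\widehat\pi)\gtrsim\rho_{1/2}/\log(em).$$

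Part (a) is essentially known, and we include it to have a Frobenius bound without logarithms. Part (b) comes from a cycle. Start with a constant row, and alternate between raising a few more of its entries by a constant and lowering the whole row by an undetectable amount. After about $\sqrt m$ rounds, the original row returns. The median score cannot have increased in every round.

Only one round of the cycle has to fail, and a seed can hide which one. Part (c) shows that a matrix with enough rows is still likely to contain a failing round. For the Frobenius error, however, a seeded score meets a different obstruction.

**Theorem 3.2.** *In the Gaussian or Bernoulli model, every score estimator, seeded or not, satisfies*
$$\sup\mathbb E\mathcal A(M^*,\widehat\pi)\gtrsim\rho_{3/4}.$$

The proof divides the columns into $K\asymp m^{1/4}$ blocks. It shows that one number cannot respond reliably to a rise in a typical block unless that rise is of order $\sqrt K$ standard deviations.

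**Example: two rows.** Let $n_1=2$ and $m=n_2$. The unrestricted minimax error is $\widetilde\Theta(m^{-5/6})$ [PCV23], while every score has error at least of order $m^{-3/4}$. By Remark 2.1, a rate-optimal rule for comparing two workers must therefore be intransitive. ♣

### 3.2 An optimal seeded score

Our score is a list, compared lexicographically. Each entry is a rounded summary of the row, finer than the previous one. Rows that agree on an entry lie in a common envelope, and the width of this envelope weights the columns in the next entry. We first describe the rounding and the envelope.

#### 3.2.1 Rounding that preserves order

Fix $d=2^J$ and $\eta\in(0,1]$, and set $b=1+\eta$ and $\beta=b^J$. For $x\in\mathbb R$, let $q_x$ be the law of $\lfloor x+\Lambda\rfloor$, where $\Lambda$ has density $\frac12e^{-|s|}$. For $x\in\mathbb R^d$, let $q_x$ be the corresponding product law on $\mathbb Z^d$.

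Place the $d$ coordinates at the leaves of a complete binary tree, and identify each node with its set of leaves. The seed consists of the following independent variables:

- for each internal node $A$ and each $p\in\mathbb Z^A$, a copy $G_{A,p}$ of the positive stable variable $\sum_i\Gamma_i^{-b}$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process;
- for each $p\in\mathbb Z^d$, a standard exponential variable $E_p$ and a uniform variable $U_p\in[0,1)$.

**Subroutine 1 (ordered rounding).** The input is a pair $(x,c)\in\mathbb R^d\times\mathbb R$.

- Step 1: At leaf $k$, set $W_{\{k\}}=q_{x_k}$. At a node $A$ with children $A'$ and $A''$, set
$$W_A(p)=G_{A,p}\,\big(W_{A'}(p_{A'})\,W_{A''}(p_{A''})\big)^b .$$
- Step 2: With $W$ the weights at the root, set $V_p=\beta c+\log(W(p)/E_p)$. Return
$$H(x,c)=\max_p\big(\lfloor V_p-U_p\rfloor+U_p\big)$$
and the maximizer $\widehat p(x,c)$.

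The *$R$-pruned* subroutine keeps the $R$ heaviest integers at each leaf. At each internal node, it keeps the $R$ heaviest among the $R^2$ pairs formed from the children's lists. It uses $\mathrm{poly}(d,R)$ real operations and look-ups in the seed, whose entries can be generated on demand.

**Proposition 3.3.** *Fix inputs $(x,c)$ and $(x',c')$, and numbers $r,\kappa>0$. Almost surely, the maxima are uniquely attained, and equal values of $H$ have equal maximizers. Moreover:*

*(a) If $c'-c\ge\|x'-x\|_1$, then $H(x',c')\ge H(x,c)$.*

*(b) If $\|x'-x\|_2\le\Delta$ and $c'-c\ge\Delta^2/2+\Delta\sqrt{2r}$, then $\Pr\{H(x',c')<H(x,c)\}\le e^{1-r}$.*

*(c) $\Pr\{H(x,c-\kappa)\ne H(x,c+\kappa)\}\le2e\beta\kappa$.*

*(d) $\Pr\{\|\widehat p(x,c)-x\|_\infty>r+1\}\le d\,e^{1-r}$.*

*(e) Pruning changes the output with probability at most $4e\,dR^{-\eta}/\eta$.*

#### 3.2.2 The score

Set $J=\lceil\log_2\sqrt m\rceil+1$. Let $\mathcal I$ be the set of half-open dyadic subintervals of $[0,1)$ with lengths $1,\frac12,\dots,2^{1-J}$. It has $d-1$ elements, where $d=2^J<4\sqrt m$. We pad vectors indexed by $\mathcal I$ with one zero coordinate.

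**Subroutine 2 (envelope).** The input is $z\in\mathbb R^{\mathcal I}$ and a tolerance $a>0$.

- Step 1: With $I$ ranging over $\mathcal I$, compute
$$w^+(s)=1\wedge\min_{I\subset(s,1)}\frac{z_I+a}{|I|},\qquad w^-(s)=0\vee\max_{I\subset[0,s)}\frac{z_I-a}{|I|}.$$
- Step 2: Return $w=(w^+-w^-)\vee m^{-1/4}$.

The remaining parameters are
$$L=\log m,\quad T=\lceil\log_2L\rceil,\quad m'=\frac m{T+1},\quad\sigma=12\bar\zeta\sqrt{\frac{3L}{m'}},\quad\theta_t=\sigma^{1-2^{-t}}.$$
If $m$ is below a universal constant or $\sigma\ge1$, we use the Borda count. Otherwise, the seed consists of $T$ independent seeds for Subroutine 1, and each row is scored as follows.

**Algorithm 1 (seeded score).**

- Step 0: Split the record at random into $T+1$ batches. Form the vectors $Y^{(1)},\dots,Y^{(T+1)}$ as in Section 2.1, with $m'$ in place of $m$. Set $w_0=1$.
- Step 1: For $t=1,\dots,T$, define the linear maps
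$$x_t(y)=\Big(\frac{\langle\mathbf 1_I,y\rangle}{\theta_t}\Big)_{I\in\mathcal I},\qquad c_t(y)=\frac J{\theta_t}\Big(\langle1,y\rangle+\frac{\langle w_{t-1},y\rangle}{\|w_{t-1}\|}\Big).$$
Apply the $\lceil m^{4/\eta}\rceil$-pruned Subroutine 1, with the $t$-th seed, to $(x_t(Y^{(t)}),c_t(Y^{(t)}))$, and call the output $(H_t,\widehat p_t)$. Obtain $w_t$ from Subroutine 2 with $z=\theta_t\widehat p_t$ and $a=5L\theta_t$.
- Step 2: Return the list $\big(H_1,\dots,H_T,\langle w_T,Y^{(T+1)}\rangle\big)$.

Let $\widehat\pi_\eta$ sort these lists lexicographically. Given the seed, $(H_1,\dots,H_T)$ ranges over a countable set. Assigning disjoint, correctly ordered intervals to its values embeds the lists in $\mathbb R$, so $\widehat\pi_\eta$ is a score estimator.

**Theorem 3.4.** *For every $\eta\in[1/\log(em),1]$, Algorithm 1 runs in expected time $(em)^{O(1/\eta)}$ per row, and*
$$\sup\mathbb E\mathcal A(M^*,\widehat\pi_\eta)\lesssim\bar\zeta^{3/2}\,m^{-3/4+\eta}\log^3(em).$$

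For fixed $\eta$, the running time is polynomial. The choice $\eta=1/\log(em)$ gives the rate $m^{-3/4}\log^3(em)$ in quasi-polynomial time. Using the Borda count whenever its bound is smaller, we obtain the following summary.

**Corollary 3.1.** *In the Gaussian and Bernoulli models, the minimax value of $\mathbb E\mathcal A$ is of order $\rho_{1/2}$ over unseeded score estimators. Over all score estimators, it lies between constant multiples of $\rho_{3/4}$ and $\rho_{3/4}\log^3(em)$.*

To see where the exponent comes from, ignore logarithms and the factor $\beta$. Stage $t$ can invert two rows only if their squared distance is at most $\sigma\sqrt{\theta_{t-1}}$. One of the two must also lie near a rounding boundary, which has probability $\sigma/\theta_t$. The product is $\sigma^{3/2}\approx m^{-3/4}$ at every stage.

**Example: unknown column order.** The gain requires the column order to be known. For $m\le n_2$, the proof of [MPW20, Theorem 3.2(a)] constructs a constant row $u$ and a random row $v\ge u$ with $\|v-u\|^2\gtrsim m^{-1/2}$, such that the mixture of the laws $\mathbb P_v$ is within total variation $1/4$ of $\mathbb P_u$. Any score inverts this pair with probability at least $1/4$. The argument of Lemma A.2(a) then gives error $\gtrsim m^{-1/2}$ when the columns are also permuted. ♣

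## 4 Discussion

Ranking by individual scores has a polynomial cost in accuracy, and a shared seed removes part of that cost in the Frobenius metric. The matrix must be chosen independently of the seed: by Theorem 3.1(b), each value of the seed has its own bad matrix.

The results extend to one Gaussian or Bernoulli observation per entry, with $m=n_2$. The proofs of the lower bounds are unchanged. In Algorithm 1, let batch $t$ consist of the columns congruent to $t$ modulo $T+1$. The data are only integrated against $[0,1]$-valued functions of variation at most $2$. The resulting bias is $O(T/m)$, which is absorbed in (A.4) below by enlarging the constant in $\sigma$.

Two questions remain open.

1. Algorithm 1 has large constants and a large polynomial degree, and it is not a practical proposal. Can a simple score attain the exponent $3/4$ in near-linear time?
2. What is the optimal max-row-norm error of seeded scores when $n_1\ll n_2\wedge\sqrt m$?

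## Appendix A. Proofs of main results

Score estimators commute with relabeling the rows, so we assume that row $i$ is $u_i$. A pair $i<k$ is *inverted* if $\widehat\pi(i)>\widehat\pi(k)$.

In the lower bounds, $S$ denotes the score together with an independent uniform tie-breaker, ordered lexicographically. We write $S_u$ for its value on a row $u$. Given the seed, these variables have no atoms and are independent across rows.

### A.1 Preliminary lemmas

Lemma A.1 of [MPW20], restricted to a row $u$ with observation vector $Y$, states the following. For a fixed bounded function $g$ and $r\ge0$, with probability at least $1-4e^{-r}$,
$$|\langle g,Y-u\rangle|\le6\bar\zeta\big(\|g\|\sqrt{r/m}+\|g\|_\infty\,r/m\big).\tag{A.1}$$
The function $g$ need not be constant on columns, since averaging it over each column decreases both norms.

In the Gaussian and Bernoulli models, rows with entries in $[1/4,3/4]$ satisfy $\mathrm{KL}(\mathbb P_u\|\mathbb P_v)\le\frac{16}3m\|u-v\|^2$. Pinsker's inequality gives
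$$\mathsf{TV}(\mathbb P_u,\mathbb P_v)\le2\sqrt m\,\|u-v\|.\tag{A.2}$$

The first lemma lets us bound the error one row at a time.

**Lemma A.1.** *Suppose that $e_1,\dots,e_{n_1}\ge0$ and that $\|u_k-u_i\|^2\le e_i\vee e_k$ for every inverted pair. Then $\mathcal A\le\frac4{n_1}\sum_ie_i$ and $\mathcal R\le\max_ie_i$.*

*Proof.* For $r\le s$, let $\nu_{rs}=(2-\mathbf 1\{r=s\})\langle u_{r+1}-u_r,u_{s+1}-u_s\rangle\ge0$. For $i\le k$, we have
$$\delta(i,k):=\|u_k-u_i\|^2=\sum_{i\le r\le s<k}\nu_{rs}.$$
The rows with $\widehat\pi(i)>i$ therefore have total error $\sum_{r\le s}\nu_{rs}|X_{rs}|$, where $X_{rs}=\{i\le r:\widehat\pi(i)>s\}$.

Let $B_s=\{k>s:\widehat\pi(k)\le s\}$. Then $|B_s|=|X_{ss}|\ge|X_{rs}|$, and every pair in $X_{rs}\times B_s$ is inverted. If some $i\in X_{rs}$ has $e_i<\delta(i,s+1)$, the hypothesis forces $e_k\ge\delta(i,k)\ge\delta(r,k)$ for all $k\in B_s$. Whether or not such an $i$ exists,
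$$|X_{rs}|\le\#\{i\le r:\delta(i,s+1)\le e_i\}+\#\{k>s:\delta(r,k)\le e_k\}.$$

Multiply by $\nu_{rs}$ and sum. A fixed $i$ contributes $\delta(i,k^*)\le e_i$ to the first term, where $k^*$ is the largest index with $\delta(i,k^*)\le e_i$. Likewise, a fixed $k$ contributes at most $e_k$ to the second. The rows that move up thus have total error at most $2\sum_ie_i$. By symmetry, so do the rows that move down.

Finally, if $\widehat\pi(i)>i$, then $B_{\widehat\pi(i)-1}$ contains some $k\ge\widehat\pi(i)$, and $\delta(i,\widehat\pi(i))\le\delta(i,k)\le e_i\vee e_k$. The case $\widehat\pi(i)<i$ is symmetric. ∎

**Lemma A.2.** *(a) For non-decreasing rows $u\le v$, every score estimator satisfies*
$$\sup\mathbb E\mathcal A\ge\tfrac13\|v-u\|^2\Pr\{S_v<S_u\}.$$

*(b) If the pair $i<k$ is inverted, then $\mathcal R\ge\frac14\|u_k-u_i\|^2$.*

*Proof.* (a) Take $\lfloor n_1/2\rfloor\ge n_1/3$ copies of $u$, and let the other rows equal $v$. Match each copy of $u$ with its own copy of $v$. In every inverted matched pair, at least one row has error $\|v-u\|^2$.

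(b) Since $u_{\widehat\pi(k)}\le u_{\widehat\pi(i)}$, we have $0\le u_k-u_i\le(u_k-u_{\widehat\pi(k)})+(u_{\widehat\pi(i)}-u_i)$. Now take norms. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Proof of part (a)

Let $\xi_i=\langle1,Y_i-u_i\rangle$. For an inverted pair, $g=u_k-u_i\ge0$ satisfies $\langle1,g\rangle\le2(|\xi_i|\vee|\xi_k|)$. Also $\|g\|_\infty\le1\wedge n_2\langle1,g\rangle$. Hence Lemma A.1 applies with $e_i=2|\xi_i|\wedge4n_2\xi_i^2$. By (A.1),
$$\mathbb E\xi_i^2\lesssim\bar\zeta^2/m,\qquad\mathbb E\max_i\xi_i^2\lesssim\bar\zeta^2(\log n_1)^2/m,$$
and both claims follow. ∎

#### A.2.2 Proof of part (b)

Let $Q\le n_2\wedge\lceil\sqrt m\rceil$ be a positive integer. Set $\gamma=1/(16\sqrt m)$ and $h=Q\gamma\le1/8$. Let $\chi_t$ be the indicator of the last $\lfloor tn_2/Q\rfloor$ columns, so that $\chi_0=0$ and $\chi_Q=1$. For integers $x$, define the non-decreasing vectors
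$$u_{x,t}=\tfrac12+(x-t)\gamma+h\chi_t,\qquad v_{x,t}=\tfrac12+(x-t)\gamma+h\chi_{t+1}.$$
They satisfy $u_{x,Q}=u_{x,0}$ and $v_{x,t}=u_{x,t+1}+\gamma$. Moreover,
$$u_{x,t}\le v_{x,t},\qquad\|v_{x,t}-u_{x,t}\|^2\ge\frac{h^2}{2Q}=\frac Q{512\,m}.$$

Fix $x\in\{0,\dots,Q-1\}$, so that all entries lie in $[1/4,3/4]$. We compare medians, as in the study of intransitive dice [Usi64]. For each row $u$, choose $\mathrm{med}(u)$ with $\Pr\{S_u<\mathrm{med}(u)\}=1/2$; the tie-breaker makes this possible.

Since $u_{x,Q}=u_{x,0}$, some $t=t(x)\in\{0,\dots,Q-1\}$ satisfies $\mathrm{med}(u_{x,t+1})\le\mathrm{med}(u_{x,t})$. By (A.2), the records of $v_{x,t}$ and $u_{x,t+1}$ are within total variation $1/8$. Hence $S_{v_{x,t}}<\mathrm{med}(u_{x,t})$ with probability at least $3/8$. By independence,
$$\Pr\{S_{v_{x,t(x)}}<S_{u_{x,t(x)}}\}\ge3/16.\tag{A.3}$$
Take $Q=n_2\wedge\lceil\sqrt m\rceil$ and apply Lemma A.2(a). ∎

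#### A.2.3 Proof of part (c)

Use the same construction with $Q=\lfloor n_1/2\rfloor\wedge n_2\wedge\lceil\sqrt m\rceil$, so that $Q/m\gtrsim\rho_{1/2}$. Draw $X$ uniformly from $[-2Q,Q]$ and, independently, $B$ uniformly from $[1,2]$. Set $x_t=\lfloor X+Bt\rfloor$ for $0\le t<Q$.

The sequence $x_t-t$ is non-decreasing and lies in $[-2Q,2Q]$. Therefore
$$u_{x_0,0}\le v_{x_0,0}\le u_{x_1,1}\le v_{x_1,1}\le\cdots$$
are $2Q$ rows with entries in $[0,1]$. Adding all-ones rows gives a random matrix in $\mathbb C^{\mathsf r}_{\mathsf{Perm}}$ whose law does not depend on the seed.

Fix the seed, and define $t(x)$ as in part (b). Let $Z$ count the $x\in\{0,\dots,Q-1\}$ for which $x_{t(x)}=x$. Given $B$, each of these events has probability $1/(3Q)$, so $\mathbb EZ=1/3$.

Suppose that the events for $x\ne x'$ both occur, and write $t=t(x)$ and $t'=t(x')$. Then $|B(t-t')-(x-x')|<1$. This forces $|x-x'|\le2|t-t'|$, and confines $B$ to an interval of length $2/|t-t'|\le4/|x-x'|$. Consequently,
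$$\mathbb EZ^2\le\frac13+\sum_{x\ne x'}\frac4{3Q|x-x'|}\lesssim\log(eQ).$$
By the Cauchy–Schwarz inequality, $\Pr\{Z>0\}\gtrsim1/\log(em)$.

When $Z>0$, the matrix contains a pair satisfying (A.3). Lemma A.2(b) then shows that the conditional expectation of $\mathcal R$ is $\gtrsim Q/m$. Averaging over $(X,B)$ and over the seed completes the proof. ∎

### A.3 Proof of Theorem 3.2

Let $K=n_2\wedge\lceil m^{1/4}\rceil$ and $h=K/(20\sqrt m)$, so that $Kh\le1/5$. Divide the columns into $K$ consecutive blocks, each of measure at least $1/(2K)$. For $x\in[0,1]^K$, let $u_x$ equal $\frac14+(k-1+x_k)h$ on block $k$. This row is non-decreasing, with entries in $[1/4,3/4]$.

Let $Z_k$ be the derivative in $x_k$ of the log-likelihood of the record. An observation $y$ in block $k$, with mean $\mu$, contributes $h(y-\mu)$ to $Z_k$ in the Gaussian model. It contributes $h(y-\mu)/(\mu(1-\mu))$ in the Bernoulli model. Under $\mathbb P_{u_x}$, the variables $Z_k$ are independent and centered, and their variances sum to at most $\frac{16}3mh^2$.

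Fix the seed, and define
$$\psi_k(x)=\sup_s\frac{\partial}{\partial x_k}\Pr\{S_{u_x}>s\}=\sup_s\mathbb E_{u_x}\big[Z_k\mathbf 1\{S>s\}\big].$$
Given any thresholds $s_1,\dots,s_K$, list the indices $k$ in increasing order of $s_k$. Whatever the value of $S$, the set $\{k:S>s_k\}$ is an initial segment of this fixed list. Thus $\sum_kZ_k\mathbf 1\{S>s_k\}$ is at most the largest partial sum of the $Z_k$ along the list. Doob's $L^2$ inequality gives
$$\sum_{k=1}^K\psi_k(x)\le2\sqrt{\tfrac{16}3mh^2}\le\frac K4\qquad\text{for every }x.$$

Now draw $k$ and $x$ uniformly. Let $u$ and $v$ be the rows obtained by setting $x_k=0$ and $x_k=1$, respectively. For every threshold $s$,
$$\Pr\{S_v>s\}\le\Pr\{S_u>s\}+\int_0^1\psi_k(x)\,dx_k .$$
Integrating $s$ against the law of $S_u$ gives $\Pr\{S_v>S_u\}\le\frac12+\int_0^1\psi_k(x)\,dx_k$. The last integral has mean at most $1/4$ over $(k,x)$.

This holds for every seed. Averaging over the seed, we find a fixed pair $u\le v$ with $\Pr\{S_v<S_u\}\ge1/4$. Since $\|v-u\|^2\ge h^2/(2K)=K/(800m)$, Lemma A.2(a) proves the theorem. ∎

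### A.4 Proof of Proposition 3.3

**The law of the weights.** Let $\mu_A$ be $W_A$ normalized to have mass one, and let $\mu$ be this measure at the root. Consider a node $A$ whose children have finite total weight. Condition on the variables at lower nodes, and put $\lambda=\mu_{A'}\otimes\mu_{A''}$.

Writing $G_{A,p}=\sum_i\Gamma_{p,i}^{-b}$, we see that $W_A(p)$ is proportional to $\sum_i(\Gamma_{p,i}/\lambda(p))^{-b}$. For each $p$, the points $\Gamma_{p,i}/\lambda(p)$ form a Poisson process of rate $\lambda(p)$. Their superposition is a unit-rate process $(\Gamma_i)$, carrying independent labels $p_i\sim\lambda$. So $W_A$ has finite mass, and
$$\mu_A=\frac{\sum_i\Gamma_i^{-b}\,\delta_{p_i}}{\sum_i\Gamma_i^{-b}}.$$

In particular, the conditional mean of $\mu_A$ is $\lambda$. By induction, the conditional mean of $\mu$, given all variables up to any height, is the product of the measures $\mu_A$ at that height. Taking the leaves gives $\mathbb E\mu=q_x$.

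**The law of the maximizer.** Given the weights, $\sum_p\Pr\{V_p>v\}\le e^{\beta c-v}\sum_pW(p)<\infty$ for every $v$. By the Borel–Cantelli lemma, the maximum is attained. The $U_p$ are almost surely distinct, so the fractional part of $H$ identifies the maximizer.

If $p$ is the maximizer, then the event $\mathcal N_p=\{V_p\ge V_{p'}-1\text{ for all }p'\ne p\}$ occurs. This event does not involve the uniform variables. Comparing independent exponential variables gives
$$\Pr\{\mathcal N_p\mid G\}=\frac{e\mu(p)}{e\mu(p)+1-\mu(p)}\le e\,\mu(p),$$
where $G$ denotes all the stable variables. Hence $\Pr\{\widehat p=p\}\le e\,q_x(p)$.

**Parts (a) and (b).** The root weight $W(p)$ equals $q_x(p)^\beta$ times a factor that depends only on $p$ and the seed. Passing from $(x,c)$ to $(x',c')$ therefore changes $V_p$ by
$$\beta\Big(c'-c+\sum_k\ell_k\Big),\qquad\ell_k=\log\frac{q_{x'_k}(p_k)}{q_{x_k}(p_k)}.$$
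The form of the Laplace density gives $|\ell_k|\le|x'_k-x_k|$, which proves (a).

Under $q_x$, the $\ell_k$ are independent and satisfy $\mathbb Ee^{\ell_k}=1$. Hoeffding's lemma then gives $\mathbb E\ell_k\ge-(x'_k-x_k)^2/2$. By Hoeffding's inequality, $\sum_k\ell_k<-\Delta^2/2-\Delta\sqrt{2r}$ has $q_x$-probability at most $e^{-r}$. Since $H$ can decrease only if $V_{\widehat p}$ decreases, (b) follows.

**Parts (c) and (d).** Suppose that $H(x,c-\kappa)\ne H(x,c+\kappa)$, and let $p$ be the maximizer at $c+\kappa$. Then $\mathcal N_p$ occurs, and the grid $U_p+\mathbb Z$ meets $[V_p-\beta\kappa,V_p+\beta\kappa]$. Given all variables except $U_p$, the latter has probability at most $2\beta\kappa$. Summing over $p$ proves (c). Part (d) follows from $\Pr\{|\Lambda|>r\}=e^{-r}$ and a union bound.

**Part (e).** Let $\mathcal T_A$ be the set of the $R$ heaviest points of $\mu_A$, with ties resolved in a fixed order. If $\widehat p_A\in\mathcal T_A$ for every node $A$, then by induction $\widehat p$ survives the pruning.

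The ratio $\Gamma_1/\Gamma_i$ has second moment $2/(i(i+1))$, and $b\le2$. At an internal node, it follows that
$$\mathbb E\mu_A(\mathcal T_A^c)\le\sum_{i>R}\mathbb E(\Gamma_1/\Gamma_i)^b\le\sum_{i>R}2i^{-b}\le2R^{-\eta}/\eta .$$
At a leaf, the discarded mass is at most $e^{-(R-1)/2}\le2R^{-\eta}/\eta$. The first two steps of the proof give $\Pr\{\widehat p_A\notin\mathcal T_A\}\le e\,\mathbb E\mu_A(\mathcal T_A^c)$. Summing over the fewer than $2d$ nodes proves (e). ∎

### A.5 Proof of Theorem 3.4

The running time follows from $d<4\sqrt m$ and the choice of $R$. Since $\mathcal A\le1$, we may assume that $m$ is large and $\sigma<1$. Then
$$\sigma\le\theta_t\le1,\qquad\theta_T\le\sqrt e\,\sigma,\qquad\sqrt{\theta_{t-1}}/\theta_t=\sigma^{-1/2}.$$

Call a non-decreasing $u:[0,1)\to[0,1]$ *compatible* with $(z,a)$ if $|\langle\mathbf 1_I,u\rangle-z_I|\le a$ for all $I\in\mathcal I$. The following lemma is proved in Section A.6.

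**Lemma A.3.** *Let $a\ge m^{-1/2}$ and $m\ge e$. If $u$ and $v$ are compatible with $(z,a)$, then the output of Subroutine 2 satisfies $|v-u|\le w$ and $\|w\|^2\le65\,aL$.*

#### A.5.1 A single row

Fix a row $u$. We first run the algorithm without pruning, and write $H^{(t)}$ for Subroutine 1 with the $t$-th seed.

For large $m$, we have $\sqrt{3L/m'}\le m^{-1/4}/2$. Apply (A.1) with $m'$ in place of $m$ and $r=3L$. Every fixed $g$ with $0\le g\le1$ and $\|g\|\ge m^{-1/4}/2$ then satisfies
$$|\langle g,Y^{(t)}-u\rangle|\le\sigma\|g\|\tag{A.4}$$
with probability at least $1-4m^{-3}$. We apply this to every $\mathbf 1_I$, and to $w_{t-1}$, which is independent of $Y^{(t)}$. Each of the $J$ levels of $\mathcal I$ partitions $[0,1)$. Hence, with probability $1-O(m^{-2})$,
$$\|x_t(Y^{(t)})-x_t(u)\|_2\le\Delta:=\frac{\sqrt J\sigma}{\theta_t},\qquad|c_t(Y^{(t)})-c_t(u)|\le\frac{2J\sigma}{\theta_t}.$$

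Since $L\le2J$ and $\sigma\le\theta_t$, we have $\Delta^2/2+2\Delta\sqrt L\le4J\sigma/\theta_t$. Set $\kappa_t=6J\sigma/\theta_t$. The $t$-th seed is independent of $(Y^{(t)},w_{t-1})$, so we may apply Proposition 3.3(b) twice with $r=2L$. With probability $1-O(m^{-2})$,
$$H^{(t)}\big(x_t(u),c_t(u)-\kappa_t\big)\le H_t\le H^{(t)}\big(x_t(u),c_t(u)+\kappa_t\big).\tag{A.5}$$

By (A.4) and Proposition 3.3(d) with $r=3L$, the row $u$ is compatible with $(\theta_t\widehat p_t,5L\theta_t)$ with probability $1-O(m^{-2})$. By Proposition 3.3(e), pruning changes the output of stage $t$ with probability $O(m^{-2})$.

Call the row *good* if the following conditions hold:

- at every stage $t\le T$, inequality (A.5) holds, $u$ is compatible with $(\theta_t\widehat p_t,5L\theta_t)$, and pruning does not change the output;
- inequality (A.4) holds for $t=T+1$ and $g=w_T$.

A row fails to be good with probability $O(Tm^{-2})$. For a good row, the pruned and unpruned runs coincide, and Lemma A.3 gives
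$$\|w_t\|\le19L\sqrt{\theta_t}\qquad(0\le t\le T).\tag{A.6}$$

Call the row *unstable at stage $t$* if the two outer terms of (A.5) differ. By Proposition 3.3(c), this has probability at most $2e\beta\kappa_t$.

#### A.5.2 An inverted pair

Suppose that two good rows $u\le v$ are inverted. Let $t$ be the first stage at which their values $H_t$ differ, with $t=T+1$ if there is no such stage.

Equal values of $H$ have equal maximizers, so the two rows share the weight $w=w_{t-1}$. For $t\le T$, they therefore share the map $c_t$. By Lemma A.3, or trivially if $t=1$, we have $0\le v-u\le w$. Thus
$$\|v-u\|^2\le\langle w,v-u\rangle.\tag{A.7}$$

**Case 1: $t=T+1$.** The last entry of the list of $v$ is at most that of $u$. So (A.4) gives $\langle w,v-u\rangle\le2\sigma\|w\|$.

**Case 2: $t\le T$.** The value $H_t$ of $v$ is strictly smaller than that of $u$. By (A.5),
$$H^{(t)}\big(x_t(v),c_t(v)-\kappa_t\big)<H^{(t)}\big(x_t(u),c_t(u)+\kappa_t\big).$$
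On the other hand, $u\le v$ implies
$$c_t(v)-c_t(u)=\|x_t(v)-x_t(u)\|_1+\frac{J\langle w,v-u\rangle}{\theta_t\|w\|}.\tag{A.8}$$
By Proposition 3.3(a), the last term must be less than $2\kappa_t$. That is, $\langle w,v-u\rangle\le12\sigma\|w\|$.

Moreover, one of the two rows is unstable at stage $t$. Otherwise, by (A.5) and monotonicity in $c$, their values would equal $H^{(t)}(x_t(u),c_t(u))$ and $H^{(t)}(x_t(v),c_t(v))$. By (A.8) and Proposition 3.3(a), the second is at least the first, which is a contradiction.

#### A.5.3 Combining the bounds

Let $r_t=228\,\sigma L\sqrt{\theta_{t-1}}$ for $1\le t\le T+1$. By (A.6), (A.7) and the two cases, Lemma A.1 applies with
$$e_i=\mathbf 1\{\text{row }i\text{ is not good}\}+r_{T+1}+\sum_{t=1}^Tr_t\,\mathbf 1\{\text{row }i\text{ is unstable at stage }t\}.$$
Taking expectations,
$$\mathbb Ee_i\lesssim Tm^{-2}+L\sigma^{3/2}+\beta JL\sigma^2\sum_{t=1}^T\frac{\sqrt{\theta_{t-1}}}{\theta_t}\lesssim\beta TL^2\sigma^{3/2}.$$
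Finally, $\beta\le e^{\eta J}\le e^2m^\eta$, and
$$TL^2\sigma^{3/2}\lesssim\bar\zeta^{3/2}\,T^{7/4}L^{11/4}m^{-3/4}\lesssim\bar\zeta^{3/2}L^3m^{-3/4}.$$
This proves the theorem. ∎

### A.6 Proof of Lemma A.3

By monotonicity, every compatible function lies between $w^-$ and $w^+$. This gives $|v-u|\le w$.

Extend $u$ by $0$ on $(-\infty,0)$ and by $1$ on $[1,\infty)$. Let $\ell$ be one of the lengths in $\mathcal I$. Using the two neighbors of the interval of length $\ell$ that contains $s$, we obtain
$$w^+(s)-w^-(s)\le u(s+2\ell)-u(s-2\ell)+4a/\ell .$$
The extension of $u$ makes this valid even when a neighbor is missing.

For $y\in[8a,1]$, choose a dyadic length $\ell\le1$ with $8a/y\le\ell<16a/y$. This length occurs in $\mathcal I$ because $a\ge m^{-1/2}$. The function $u(s+2\ell)-u(s-2\ell)$ has integral $4\ell$ over $\mathbb R$. By Markov's inequality,
$$\big|\{s:w^+(s)-w^-(s)>y\}\big|\le8\ell/y\le128\,a/y^2 .$$
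For $y<8a\wedge1$, the final bound holds trivially. Therefore
$$\|w\|^2\le m^{-1/2}+\int_{m^{-1/4}}^12y\cdot\frac{128\,a}{y^2}\,dy=m^{-1/2}+64\,aL\le65\,aL.\qquad∎$$
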